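# Divergence of the Large $K$ Expansion of the Random $K$-SAT Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mertens, Mézard and Zecchina expanded the satisfiability threshold of random $K$-SAT in powers of $2^{-K}$. We prove that their series diverges for every $K\ge3$: its coefficients eventually alternate in sign and grow factorially, and we find their exact asymptotics. We also prove their conjecture that, as $K\to\infty$, the series is asymptotic to the threshold to all orders, with an $n$-th coefficient of degree $2n-2$ in $K$. In the same limit we determine the truncation error at every order $n\ge e^{K/3}$. The best of these truncations gives the threshold with error $\exp\{-(1+o(1))\pi^2 2^K/(8K\ln2)\}$.

*Key words:* Satisfiability; K-SAT; Survey Propagation; Asymptotic Expansion; Divergent Series

## 1 Introduction

A random $K$-SAT formula on $N$ Boolean variables consists of about $\alpha N$ independent clauses, each the disjunction of $K$ random literals. For large $N$ it is typically satisfiable below a threshold $\alpha_c(K)$ and unsatisfiable above it. The cavity method [12] locates this threshold through an equation for a probability distribution. Mertens, Mézard and Zecchina [11] solved the equation order by order in $\varepsilon=2^{-K}$ and obtained a series

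$$2^{-K}\alpha_c(K)\sim\sum_{n\ge0}\hat\alpha_n(K)\,\varepsilon^n,\qquad \hat\alpha_0=\ln2,\quad\hat\alpha_1=-\frac{1+\ln2}{2}.\tag{1}$$

They computed seven orders, which come within one percent of the threshold even for $K=3$. Their Conjecture 1 is that the cavity value is exact. Their Conjecture 2 is that (1) holds to every order as $K\to\infty$, with $\hat\alpha_n$ a polynomial of degree $2n-2$.

The first conjecture was proved for large $K$ by Ding, Sly and Sun [7], and recently for all $K\ge3$ by Achlioptas and Vorobyev [3]. The second has been confirmed one order at a time. The term $\hat\alpha_0$ is established in [1], and $\hat\alpha_1$ in [6,9]. The closest result to ours is [2, Proposition 3], which establishes $\hat\alpha_2$ and the leading coefficient of $\hat\alpha_3$, with an explicit error bound for every $K\geq3$.

The question whether the series converges does not seem to have been raised. We show that it diverges for every $K\ge3$. Put

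$$c=K\ln2,\qquad\theta=\arcsin\frac{\pi}{2c},\qquad A=\frac{\pi\theta}{2}-c(1-\cos\theta).\tag{2}$$

The angle $\theta$ is real precisely when the integer $K$ is at least 3. We prove that, as $n\to\infty$,

$$\hat\alpha_n(K)=(1+o(1))\,(-1)^{n+1}B\,\Gamma(n-\tfrac12)\,A^{-n},\tag{3}$$

with an explicit $B=B(K)>0$. The cause is the fluctuation of the difference $x-y$ between the two fields acting on a variable. The complexity contains the average of $\ln(1+e^{x-y})$, and the late terms of the series detect the singularities of this function at $x-y=\pm i\pi$.

We then ask how well the divergent series describes the threshold when $K\to\infty$. We prove Conjecture 2, and we compute the error of every partial sum with at least $e^{K/3}$ terms. With about $2^KA$ terms the error is doubly exponentially small in $K$.

Our method is to write the cavity equations as Fourier integrals and cut them off at a frequency $T$. The truncated equations have a solution which is analytic in $\varepsilon$, and we follow it as $T$ increases. A closely related Fourier representation appears in [2, Lemma 7]. The stationarity of the complexity, of which we need a complex version, is familiar from the cavity method and is also used in [2]. That exponentially small differences of analytic functions control factorial growth is the idea of the Ramis–Sibuya theorem (see [10]), and the form of our remainder is the one expected from Dingle's rules [8]. Bender [4] and Borinsky [5] treat implicit equations involving finitely many divergent series, whereas here infinitely many are coupled.

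Sect. 2 recalls the cavity equations and defines the series. Sect. 3 solves the truncated equations and compares their solution with the threshold. Sect. 4 computes the effect of raising the cutoff, and Sect. 5 deduces the late coefficients and the remainders. The results are collected as three theorems in Sect. 6. An appendix determines the degree of $\hat\alpha_n$.

## 2 Background

### 2.1 Cavity equations

Let $\zeta_1,\zeta_2,\dots$ be independent with law $\mu$ on $[0,1)$. Put $\eta=\zeta_1\cdots\zeta_{K-1}$ and $\phi=-\ln(1-\eta)$. Let $x$ and $y$ be independent, each a sum of a Poisson number, of mean $\gamma=K\alpha/2$, of independent copies of $\phi$. The survey propagation update replaces $\mu$ by

$$\mu^+=\text{law of }\frac{R}{1+R},\qquad R=(e^x-1)e^{-y}.\tag{4}$$

The complexity is

$$\Sigma(\mu)=\mathbb E\ln(1+R)-\mathbb Ex-\alpha(K-1)\,\mathbb E\ln(1-\zeta_1\cdots\zeta_K).\tag{5}$$

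The only result on random formulas that we use is the following, from [7, Theorem 1 and Sect. 1.6]. *For all sufficiently large $K$ the threshold $\alpha_c(K)$ exists and lies in $[2^K\ln2-2,\,2^K\ln2]$. At $\alpha=\alpha_c(K)$, the iterates of (4) started from the point mass at $1/2$ converge weakly to a law $\mu$ with $\mu^+=\mu$ and $\Sigma(\mu)=0$.*

### 2.2 Equations for the moments

Mellin inversion of Euler's beta integral gives, for $R\ge0$ and $\ell\ge1$,

$$\Big(\frac{2R}{1+R}\Big)^\ell=\int_{\mathbb R}\rho_\ell(t)R^{\ell/2+it}dt,\qquad\ln(1+R)=\int_{\mathbb R}\rho_0(t)R^{1/2+it}dt,\tag{6}$$

where

$$\rho_\ell(t)=\frac{2^\ell|\Gamma(\ell/2+it)|^2}{2\pi\Gamma(\ell)},\qquad\rho_0(t)=\frac1{(1+2it)\cosh\pi t}.$$

Note that $|\rho_0|\le\rho_1$. For $\ell\ge1$, (6) says that $\rho_\ell$ is a probability density with Fourier transform $\cosh^{-\ell}(r/2)$. Hence

$$\int\rho_\ell(t)e^{bt}dt=\cos^{-\ell}(b/2)\le e^{\ell b^2/2}\qquad(-3.1\le b\le3.1).\tag{7}$$

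Write $\lambda=\ln2$ and $(s)_\ell=s(s+1)\cdots(s+\ell-1)$. Our unknowns are $X=(a,m_1,m_2,\dots)$, where $a=2^{-K}\alpha$ and $m_\ell=\mathbb E(2\zeta_1)^\ell$. We abbreviate $w_\ell=Kam_\ell^{K-1}$ and centre the fields by $u=x-c$, $v=y-c$. Then $R^s=e^{s(u-v)}(1-\varepsilon e^{-u})^s$. The formal binomial expansions of $\ln\mathbb Ee^{su}=-cs+\gamma\,\mathbb E[(1-\eta)^{-s}-1]$ and of $\mathbb ER^s$ are

$$\Lambda(s)=-cs+\sum_{\ell\ge1}w_\ell(2\varepsilon)^{\ell-1}\frac{(s)_\ell}{\ell!},\qquad H(s)=\sum_{j\ge0}\binom sj(-\varepsilon)^je^{\Lambda(s-j)+\Lambda(-s)}.\tag{8}$$

The conditions $\mu^+=\mu$ and $\Sigma=0$ thus take the form $X=F(X)$, with $F_0=a+\Sigma$ and

$$\begin{aligned}F_\ell&=\int\rho_\ell(t)H(\tfrac\ell2+it)\,dt\qquad(\ell\ge1),\\ \Sigma&=\int\rho_0(t)H(\tfrac12+it)\,dt-\sum_{\ell\ge1}\frac{(2\varepsilon)^{\ell-1}}\ell w_\ell+(K-1)a\sum_{\ell\ge1}\frac{\varepsilon^{\ell-1}}\ell m_\ell^K.\end{aligned}\tag{9}$$

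In $F_0$, the term $a$ and the two terms with $\ell=1$ add up to

$$a\,[1-Km_1^{K-1}+(K-1)m_1^K],\tag{10}$$

which has a double zero at $m_1=1$.

### 2.3 The formal series

From now on $\varepsilon$ is a variable independent of $K$. Let $X$ be a formal series in $\varepsilon$ with constant term $X^0=(\lambda,1,1,\dots)$. Then $\Lambda=O(\varepsilon)$, each coefficient of $H$ is a polynomial in $s$, and we integrate term by term in (9). By (6), this replaces $s^p$ by the $p$-th derivative at $r=0$ of $(1+\tanh\frac r2)^\ell$ or of $\ln(1+e^r)$. It is therefore the Taylor expansion in moments of [11, Appendix A], in different notation.

If two such series $X$ agree modulo $\varepsilon^n$, their images under $F$ agree modulo $\varepsilon^{n+1}$. Indeed $w_1$ cancels from the term $j=0$ of $H$, (10) has a double zero, and every other occurrence of $X$ carries a factor $\varepsilon$. So there is a unique formal solution with constant term $X^0$, and it is found by iteration. Its first coordinate is the series (1). The iteration shows that each $\hat\alpha_n$ is a polynomial in $K$ and $\lambda$ with rational coefficients.

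At first order $H(s)=1+\varepsilon(2cs^2-s)$. This gives $\hat\alpha_1$ as in (1), and $m_\ell=1+\frac\varepsilon2(c\ell(\ell-1)-\ell)+\cdots$. Hence $w_\ell=c+\varepsilon w'_\ell+\cdots$, with

$$w_\ell'=-\frac{K+c}2+\frac{c(K-1)}2\big(c\ell(\ell-1)-\ell\big).\tag{11}$$

## 3 Truncated equations

### 3.1 The cutoff

Let $T$ be a real number, larger than an absolute constant, and assume

$$3\le K\le10\ln T.$$

Constants $C$ and $O(\cdot)$ are absolute, $o(1)$ refers to $T\to\infty$ uniformly in $K$, and $\tilde O$ hides powers of $\ln T$. A quantity is *negligible* if it is $O_M(e^{-MT})$ for every fixed $M$. Put $L=L(T)=\lfloor T/\sqrt{\ln T}\rfloor$. Then $L=o(T)$, while $T^{-L/2}$ and $1/\sqrt{L!}$ are negligible.

We restrict the sums in (8,9) to $\ell,j\le L$ and the integrals to $|t|\le T$. This defines entire functions $F_T$ and $\Sigma_T$ of $\varepsilon$ and $X=(a,m_1,\dots,m_L)$. From here on $\Lambda$ and $H$ denote the truncated sums. We use the norm

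$$\|X\|=\max\Big(|a|,\ \max_{\ell\le L}\frac{|m_\ell|}{\omega_\ell}\Big),\qquad\omega_\ell=(\ell!)^{1/(2K)},$$

and work in the complex domains

$$\mathcal D_T=\{\varepsilon:2T|\varepsilon|<1.01\,\theta\},\qquad\mathcal B_T=\{X:\|X-X^0\|\le T^{-1/2}\}.$$

For all $K\ge3$ one has $\theta<0.86$ and $\pi/2<c\theta<1.8$. With $\theta'=1.02\,\theta$, it follows that on these domains

$$c|\varepsilon|\le\frac1T,\qquad2|\varepsilon|(T+4L)\le\theta'<1,\qquad|w_\ell-c|\le CK^2T^{-1/2}\sqrt{\ell!}.\tag{12}$$

The last bound holds because $|m_\ell|\le(1+T^{-1/2})\omega_\ell$, so that $w_\ell$ has Lipschitz constant at most $CK^2\sqrt{\ell!}$ on $\mathcal B_T$.

### 3.2 Bounds on the transforms

For $|s|\le T+2L$ and $0\le j\le L$ we claim that

$$|\Lambda(s-j)-\Lambda(s)|\le Cj,\qquad|\Lambda(s)+\Lambda(-s)|\le\frac{2|s|^2+C|s|+C}{T}.\tag{13}$$

In the first difference the linear term contributes $j|w_1-c|\le j$. By (12), the term of index $\ell\ge2$ contributes at most $j\ell\theta'|w_\ell|/\ell!$, and these sum to $O(jc\theta)=O(j)$.

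In the second expression the linear terms cancel. For $\ell\ge2$,

$$(2|\varepsilon|)^{\ell-1}|(\pm s)_\ell-(\pm s)^\ell|\le2|\varepsilon|\ell^2(|s|+\ell),$$

so replacing $(\pm s)_\ell$ by $(\pm s)^\ell$ costs $O((|s|+1)/T)$ in total. The odd terms then cancel, and the even ones are bounded by

$$\frac{2|s|^2}T\sum_{\ell=2,4,\dots}\frac{|w_\ell|\theta'^{\,\ell-1}}{\ell!}\le\frac{|s|^2}T\Big(\pi\,\frac{\cosh\theta'-1}{\theta'\sin\theta}+o(1)\Big).$$

The function of $\theta$ on the right is increasing, and is below $1.94$ at $\theta=0.86$. This proves (13).

For $1\le j\le L$ we also have $|\binom sj\varepsilon^j|\le|\varepsilon s|/j!$. Therefore

$$|H(s)-1|\le C\,\frac{1+|s|^2}T\,e^{2|s|^2/T},\tag{14}$$

and the moduli of the terms of $H(s)$ have sum at most $e^{(2+o(1))T}$.

### 3.3 The fixed point

Taking $b=\pm3.1h/T$ in (7) gives

$$\int_{|t|>h}\rho_\ell(t)\,dt\le2e^{-3.05h^2/T}\qquad(0\le h\le T,\ 1\le\ell\le L).\tag{15}$$

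Hence $\int_{-T}^T\rho_\ell\, e^{2.5t^2/T}dt\le C$. Taking $b=\pm\ell^{-1/2}$ gives $\int\rho_\ell\, t^{10}dt\le C\ell^5$. By (14) and Hölder's inequality,

$$|F_{T,\ell}-1|\le C\ell^2e^{\ell^2/(2T)}/T\qquad(1\le\ell\le L).$$

Now $\ell^2\le CK^2\sqrt{\omega_\ell}$, because $\ell!\ge2^{\ell-1}$. Also $e^{\ell^2/(2T)}\le C\sqrt{\omega_\ell}$. This is clear for $\ell\le\sqrt T$, and for larger $\ell$ we have $\ln\sqrt{\omega_\ell}\ge\ell\ln T/(12K)\ge\ell/120\geq\ell^2/(2T)$.

In $F_{T,0}$ the integral is $\lambda+O(1/T)$ by the same argument. The expression (10) is $O(K^2/T)$, and the terms with $\ell\ge2$ sum to $O(K|\varepsilon|)$. Altogether

$$\|F_T(X)-X^0\|\le CK^2/T\qquad(X\in\mathcal B_T,\ \varepsilon\in\mathcal D_T).\tag{16}$$

Let $\mathcal B'_T$ be the concentric ball of half the radius. On it, Cauchy's estimates bound the first derivative of $F_T$ in $X$ by $CK^2T^{-1/2}=o(1)$, and the second by $CK^2$. So $F_T$ is a contraction of $\mathcal B_T'$. Its fixed point $X_T(\varepsilon)$ is a uniform limit of iterates, hence analytic in $\mathcal D_T$, and

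$$\|Y-X_T\|\le2\|F_T(Y)-Y\|\qquad(Y\in\mathcal B_T').\tag{17}$$

We write $a_T(\varepsilon)$ for the first coordinate of $X_T$.

### 3.4 Comparison with the threshold

Suppose that $K$ is large and that $\varepsilon=2^{-K}$ lies in $\mathcal D_T$. We show that

$$|2^{-K}\alpha_c(K)-a_T(2^{-K})|\le2e^{-3T}.\tag{18}$$

Fix $\alpha=\alpha_c(K)$, so that $|a-\lambda|\le1/T$ and $\gamma\le T^8$. Let $X(\mu)$ consist of $a$ and the first $L$ moments $m_\ell$ of $\mu$. Let $\mathcal M$ be the set of laws with $X(\mu)\in\mathcal B'_T$ and $\mathbb E[-\ln(1-\zeta_1)]\le\gamma$. It is weakly closed and contains the point mass at $1/2$.

For $\mu\in\mathcal M$, the number

$$(\mathbb E\zeta_1^L)^{K-2}=(4\varepsilon)^Lm_L^{K-2}\le C(2/T)^L\sqrt{L!}$$

is negligible. Since $\eta\le\zeta_2\cdots\zeta_{K-1}$ and $\phi\le-\ln(1-\zeta_1)$, so are $\mathbb E\eta^L$ and $\mathbb E[\eta^L\phi]$. The inequality $\sum_{\ell>L}\eta^\ell/\ell\le\eta^L\phi$ then shows that the last two terms of (5) differ negligibly from the two sums in $\Sigma_T$.

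Delete from $x$ and $y$ all summands with $\eta>1/2$. The deleted part of each field has mean at most $\gamma2^L\mathbb E[\eta^L\phi]$, which is negligible. In particular the original variables satisfy

$$\mathbb E\ln(1+R)\le\mathbb Ex\le\gamma\ln2+1\le\gamma.\tag{19}$$

Both $\ln(1+R)$ and $R/(1+R)$ are 1-Lipschitz in each of $x,y\ge0$. So the deletion has a negligible effect on the means of the left sides of (6), for $\ell\le L$. We compute these means with the modified fields.

For $|s|\le2T$, comparison with the series of $(1-2/3)^{-|s|}$ gives $|(s)_\ell|/\ell!\le9^T(3/2)^\ell$. Hence, for $0\le p\le1$,

$$\Big|\mathbf 1_{p\le1/2}\,(1-p)^{-s}-\sum_{\ell=0}^L\frac{(s)_\ell}{\ell!}p^\ell\Big|\le3\cdot9^T(3p)^L.\tag{20}$$

With $p=\eta$, this shows that $\ln\mathbb Ee^{su}-\Lambda(s)$ is negligible.

Next let $s=\sigma+it$ with $0<\sigma\le L$ and $|t|\le T$. Apply (20) to $-s$ and $p=\varepsilon e^{-u}$. Removing the indicator costs at most $(3p)^L$. So the expansion of $\mathbb ER^s$ up to $j=L$ has error at most

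$$4\cdot9^T(3\varepsilon)^L\,\mathbb Ee^{(\sigma-L)u-\sigma v}.$$

By (13) this is negligible, and so is $\mathbb ER^s-H(s)$. For $|t|>T$ we use $|\mathbb ER^s|\le\mathbb ER^\sigma\le e^{o(T)}$ together with (15). Taking means in (6), we obtain

$$|m_\ell(\mu^+)-F_{T,\ell}(X(\mu))|\le e^{-3T},\qquad|\Sigma(\mu)-\Sigma_T(X(\mu))|\le e^{-3T}.\tag{21}$$

By (16), (19) and (21), the update preserves $\mathcal M$. The limit law $\mu$ of Sect. 2.1 therefore lies in $\mathcal M$. For this law (21) reads $\|F_T(X(\mu))-X(\mu)\|\le e^{-3T}$, and (17) gives (18).

## 4 Dependence on the cutoff

### 4.1 Recovering the formal series

Let $\varepsilon\in\mathcal D_{T+1}$, and let $Y$ consist of the coordinates $a,m_1,\dots,m_{L(T)}$ of $X_{T+1}$. By (16), $Y\in\mathcal B'_T$.

Passing from $T$ to $T+1$ may add one term to each truncated sum. By (12,13) the effect of these terms is negligible. It also adds the range $T<|t|<T+1$ to the integrals, which contributes at most $e^{(2-3.05+o(1))T}$ by (14,15). So (17) gives

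$$\|Y-X_T\|\le e^{-T}.\tag{22}$$

Fix $K$ and let $T$ grow in unit steps. By Cauchy's estimate on $|\varepsilon|=\theta/(2T)$, the coefficient of $\varepsilon^n$ in a given coordinate changes by at most a constant times $(2T/\theta)^ne^{-T}$ at each step. It therefore converges. The constant terms converge to $X^0$, by (16).

For $L>n$, the coefficient of $\varepsilon^n$ in $H$ is a polynomial in $s$ of degree at most $2n$. It depends continuously on finitely many Taylor coefficients of $X_T$, and not otherwise on $T$. We may thus pass to the limit in each coefficient of $X_T=F_T(X_T)$, and the limit is the formal solution. Writing $d_T=a_{T+1}-a_T$, we have for any admissible cutoff $T_0$

$$\hat\alpha_n=[\varepsilon^n]a_{T_0}+\sum_{T=T_0,T_0+1,\dots}[\varepsilon^n]d_T.\tag{23}$$

### 4.2 Stationarity of the complexity

To compute $d_T$ we must show that the changes of the moments have almost no effect on $a$. The required estimate is

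$$\sum_{\ell\le L}\omega_\ell\Big|\frac{\partial\Sigma_T}{\partial m_\ell}(X_T)\Big|\le e^{-T}.\tag{24}$$

Let $\int_{(\sigma)}$ denote the integral from $\sigma-iT$ to $\sigma+iT$ with respect to $ds/(2\pi i)$. Put

$$J_j(s)=\frac{\varepsilon^j}{j!}\,\Gamma(s)\Gamma(j-s)\,e^{\Lambda(s-j)+\Lambda(-s)}.$$

Then $J_j(j-s)=J_j(s)$ and $\sum_jJ_j(s)=\Gamma(s)\Gamma(-s)H(s)$. The integral in $\Sigma_T$ equals $-\sum_j\int_{(1/2)}J_j$.

Let $G$ be the first two terms of $\Sigma_T$, regarded as a function of the $w_\ell$. Differentiating the exponent produces a factor $(s-j)_\ell+(-s)_\ell$. Substituting $j-s$ for $s$ in the first part, we get

$$\frac{\partial G}{\partial w_\ell}=-\frac{(2\varepsilon)^{\ell-1}}{\ell!}\Big[\Gamma(\ell)+\sum_{j=0}^L\Big(\int_{(j-1/2)}+\int_{(1/2)}\Big)J_j(s)(-s)_\ell\Big].$$

Move each segment $(j-1/2)$ to $(1/2)$. For $j\ge1$ no pole is crossed. For $j=0$ we cross a simple pole at $0$ with residue $\Gamma(\ell)$, and this cancels the first term in the bracket. What remains is $2\int_{(1/2)}\Gamma(s)\Gamma(\ell-s)H(s)$. Moving this segment to $(\ell/2)$ turns it into $2^{1-\ell}\Gamma(\ell)F_{T,\ell}$.

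On the horizontal sides of all these rectangles, $|(2\varepsilon)^{\ell-1}(-s)_\ell|\le|s|$ and $|s\Gamma(s)\Gamma(-s)|\le Ce^{-\pi T}$. By Sect. 3.2 these sides contribute $O(e^{-1.1T}/\ell!)$ to $\partial G/\partial w_\ell$. Consequently

$$\frac{\partial\Sigma_T}{\partial m_\ell}=K(K-1)am_\ell^{K-2}\Big[\frac{\varepsilon^{\ell-1}}\ell(m_\ell-F_{T,\ell})+O\Big(\frac{e^{-1.1T}}{\ell!}\Big)\Big].$$

At $X_T$ the first term vanishes, and (24) follows.

We now expand $\Sigma_T(Y)$ around $X_T$. By Sect. 3.3, $\partial_a\Sigma_T=-1+o(1)$ and the second derivative is $O(K^2)$. With (22,24) this gives $\Sigma_T(Y)=-(1+o(1))d_T+O(K^2e^{-2T})$. Since $\Sigma_{T+1}(X_{T+1})=0$, we conclude that

$$d_T=(1+o(1))\int_{T<|t|<T+1}\rho_0(t)H(\tfrac12+it)\,dt+O(K^2e^{-2T}),\tag{25}$$

where $H$ is evaluated at $Y$.

### 4.3 Evaluation of the increment

In this subsection we assume $K\le4\ln T$. We first show that at the point $Y$

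$$\sum_{\ell\le L}\frac{|w_\ell-c-\varepsilon w_\ell'|}{\ell!}=\tilde O(T^{-3/2}).\tag{26}$$

Let $T'$ be the least element of $T+\mathbb Z$ above $\sqrt T$. It is an admissible cutoff. By (11,12), the indices $\ell>L(T')$ contribute less than any power of $1/T$.

For $\ell\le L(T')$, the function $w_\ell(X_{T'})-c$ is $\tilde O(1/T')\sqrt{\ell!}$ on $\mathcal D_{T'}$, by (16). On the smaller disc $\mathcal D_{T+1}$ it therefore differs from its linear Taylor polynomial by $\tilde O(T'/T^2)\sqrt{\ell!}$. Summing (22) over the cutoffs from $T'$ on, we may replace $X_{T'}$ by $Y$, and the two Taylor coefficients by their limits $0$ and $w_\ell'$, at a cost $O(e^{-T'/2})\sqrt{\ell!}$. This proves (26).

Let $T\le|t|\le T+1$, $\varepsilon\ne0$ and $z=2\varepsilon t$. For fixed real $\sigma$,

$$(2\varepsilon)^{\ell-1}(\sigma+it)_\ell=\frac{(iz)^\ell}{2\varepsilon}+(iz)^{\ell-1}\Big(\ell\sigma+\binom\ell2\Big)+O_\sigma(\ell^4|\varepsilon|),$$

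and the left side is $O(T)$. Inserting this and (11,26) into (8) yields

$$\begin{aligned}\Lambda(\sigma+it)={}&\frac c{2\varepsilon}(e^{iz}-1-iz)+\Big(c\sigma-\frac{K+c}4\Big)(e^{iz}-1)\\&-\frac c4\big[(K-3)iz+(K-1)cz^2\big]e^{iz}+o(1).\end{aligned}$$

Take $s=\frac12+it$ and factor $e^{\Lambda(s)+\Lambda(-s)}$ out of $H(s)$. By (13) the remaining $j$-th term is at most $C^j/j!$. For fixed $j$ it equals $(-iz/2)^je^{cj(1-e^{iz})}/j!+o(1)$. Hence

$$H(\tfrac12+it)=e^{-c(1-\cos z)/\varepsilon}P(z)\,[q(z)+o(1)],$$

where

$$\begin{aligned}P(z)&=\exp\Big\{\frac{K+c}2(1-\cos z)+\frac{c(K-3)}2z\sin z-\frac{c^2(K-1)}2z^2\cos z\Big\},\\q(z)&=\exp\Big\{ic\sin z-\frac{iz}2e^{c(1-e^{iz})}\Big\}.\end{aligned}$$

Since $c|z|=O(1)$, both $q$ and $1/q$ are bounded, and $\ln P=O(K)$. Define

$$g(z)=\frac{\pi z}2+c(1-\cos z).$$

As $\rho_0(t)=(1+o(1))e^{-\pi|t|}/(it)$, Eq. (25) becomes

$$d_T=\frac1T\int_T^{T+1}e^{-g(z)/\varepsilon}P(z)\Big[\frac{q(z)-q(-z)}i+o(1)\Big]dt+O(K^2e^{-2T}).\tag{27}$$

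The function $g$ has a critical point at $-\theta$, with $g(-\theta)=-A$. Because $c\sin\theta=\pi/2$, we have $P(\theta)q(\pm\theta)=\pm iD$, where $D=e^{O(K)}$ is the positive number given by

$$\ln D=\frac{K+c}2(1-\cos\theta)+\frac{\pi(K-3)\theta}4-\frac{(K-1)c^2\theta^2\cos\theta}2-\frac\theta2e^{c(1-\cos\theta)}.\tag{28}$$

Finally we restrict $\varepsilon$ to the circle

$$\varepsilon=\frac{z_0}{2T},\qquad z_0=-\theta e^{i\psi},\qquad|\psi|\le\pi.\tag{29}$$

In (27) we then have $z=z_0t/T$. The quantities $g'(z)$ and $q(\pm z)-q(\mp\theta)$ are $O(|\psi|+1/T)$, and hence so is $(g(z)-g(z_0))/\varepsilon$. Likewise $\ln P(z)-\ln P(\theta)=O(K|\psi|+K/T)$. Thus, uniformly on the circle,

$$d_T=-\frac{2D}T\,e^{-g(z_0)/\varepsilon}\Big[1+o(1)+O(e^{CK|\psi|}-1)\Big]+O(K^2e^{-2T}).\tag{30}$$

The exponential is largest at $\psi=0$. To see this, put

$$\beta=\frac{2A}\theta=\pi\Big(1-\frac{\tan(\theta/2)}\theta\Big)\in(1.4,\ \pi/2).$$

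Expanding the cosine in $g$ and using $1-\cos k\psi\le k^2(1-\cos\psi)$, we find

$$\begin{aligned}\operatorname{Re}\frac{g(z_0)}{T\varepsilon}-\beta&=2c\sum_{j\ge0}\frac{(-1)^j\theta^{2j+1}}{(2j+2)!}\big(1-\cos(2j+1)\psi\big)\\&\ge2c\theta\,(\tfrac32-\cosh\theta)(1-\cos\psi)\ \ge\ \frac{\psi^2}{20}.\end{aligned}\tag{31}$$

## 5 Large order analysis

### 5.1 The saddle point

Let $n\to\infty$ with $3\le K\le3\ln n$. We take the cutoffs in $T_*+\mathbb Z$, where $T_*=2^{K-1}\theta+\frac12$. Let $T_0$ be the first of them above $n/10$, so that $K\le4\ln T_0$. For $\delta\in\{0,2^{-K}\}$, and with $\varepsilon$ on the circle (29), define

$$\mathcal C_Tf=\frac1{2\pi}\int_{-\pi}^\pi\frac{f(\varepsilon)\,d\psi}{\varepsilon^n(1-\delta/\varepsilon)}.$$

The choice of $T_*$ keeps the pole away from all the circles:

$$\frac{1+|\delta/\varepsilon|}{|1-\delta/\varepsilon|}\le1+4T.\tag{32}$$

Put $\nu=c\theta^2\cos\theta/A$, which lies between $1.2$ and $3$. We shall prove that, uniformly in $K$,

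$$\mathcal C_{T_0}a_{T_0}+\sum_{T\ge T_0}\mathcal C_Td_T=(-1)^{n+1}\frac{2D}{n\sqrt\nu}\Big(\frac n{eA}\Big)^n\frac{1+o(1)}{1+n\delta/A}.\tag{33}$$

The right side has modulus at least $n^{-C}(n/eA)^n$. The first term on the left is $O(n(2T_0/\theta)^n)=O(n(\beta n/10A)^n)$, which is exponentially smaller. So is the total contribution of the last term in (30), which by (32) is at most $n^C(\beta/2)^n(n/eA)^n$.

For the main term we set

$$T=\frac n\beta\Big(1+\frac\tau{\sqrt n}\Big),\qquad\psi=\frac\chi{\sqrt n},\qquad\Xi=\Big(1+\frac\tau{\sqrt n}\Big)e^{-i\psi}.$$

Then $-1/\varepsilon=n\Xi/A$ and $|\Xi|\ge0.14$. Also $g(z_0)=-A(1+\nu\psi^2/2+O(|\psi|^3))$. For bounded $\tau$ and $\chi$ it follows that

$$\Big(-\frac{eA}n\Big)^n\varepsilon^{-n}e^{-g(z_0)/\varepsilon}=\Xi^ne^{n+n\Xi g(z_0)/A}=e^{-(\tau-i\chi)^2/2-\nu\chi^2/2}+o(1).$$

For all $\tau$ and $\chi$, (31) bounds the modulus of the left side by

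$$\exp\Big\{n(\ln|\Xi|-|\Xi|+1)-\frac{T\psi^2}{20}\Big\}\le\exp\Big\{-\frac{\min(\tau^2,|\tau|)}4-\frac{\chi^2}{200}\Big\}.$$

Three other factors occur: $n/(\beta T)$, the bracket in (30), and

$$\frac{1+n\delta/A}{1-\delta/\varepsilon}=\frac{1+n\delta/A}{1+\Xi\,n\delta/A}.$$

Each tends to 1 for bounded $\tau,\chi$. The first is bounded, and the second is $O(e^{|\chi|})$. The third is bounded for $|\psi|\le\pi/2$. Elsewhere it is $O(T)$ by (32), which is absorbed by $e^{-T\psi^2/40}$.

Dominated convergence therefore applies. The sum over $T$ is a Riemann sum in $\tau$ of mesh $\beta/\sqrt n$, and

$$\iint e^{-(\tau-i\chi)^2/2-\nu\chi^2/2}\,d\tau\,d\chi=\frac{2\pi}{\sqrt\nu}.$$

Collecting the factors gives (33).

### 5.2 The late coefficients

For $\delta=0$ the left side of (33) is $\hat\alpha_n$, by (23). Since $\Gamma(n-\frac12)\sim\sqrt{2\pi}\,n^{n-1}e^{-n}$, we obtain (3) with

$$B=\frac D\theta\sqrt{\frac{2A}{\pi c\cos\theta}}.\tag{34}$$

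This part of the argument uses neither [7] nor Sect. 3.4, and holds for every $K\ge3$. Some values of the constants are given in Table 1.

| $K$ | 3 | 4 | 5 | 7 | 10 |
|---|---|---|---|---|---|
| $\theta$ | 0.856 | 0.602 | 0.470 | 0.330 | 0.229 |
| $A$ | 0.628 | 0.458 | 0.362 | 0.257 | 0.179 |
| $2^KA$ | 5.0 | 7.3 | 11.6 | 32.8 | 183 |

Table 1. The constants (2). The expression $\Gamma(n-\frac12)(2^KA)^{-n}$ is smallest near $n=2^KA$.

### 5.3 The remainders

Now let $K\to\infty$, put $\delta=2^{-K}$, and define

$$r_n(K)=2^{-K}\alpha_c(K)-\sum_{i<n}\hat\alpha_i(K)\,2^{-Ki}.\tag{35}$$

Let $S_nf$ be the sum of the first $n$ terms of the Taylor series of $f$, evaluated at $\delta$. By Cauchy's formula, $\delta^n\mathcal C_Tf$ equals $f(\delta)-S_nf$ for $T<T_*$, and $-S_nf$ for $T\ge T_*$.

Consider first $n\ge e^{K/3}$, and let $I$ be the left side of (33). If $T_0<T_*$, the values $d_T(\delta)$ telescope. Then (23), and (18) with $T=T_*$, give

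$$r_n-\delta^nI=\delta\alpha_c-a_{T_*}(\delta)=O(e^{-3T_*})=O(e^{-1.9A/\delta}).$$

On the other hand $|\delta^nI|\ge n^{-C}(n\delta/eA)^n\ge e^{-(1+o(1))A/\delta}$. If $T_0\ge T_*$, then

$$r_n-\delta^nI=\delta\alpha_c\le1\le\delta^n(2T_0/\theta)^n,$$

which is $o(|\delta^nI|)$ by Sect. 5.1. In both cases $r_n=(1+o(1))\delta^nI$. Comparing the two instances of (33), we find

$$r_n(K)=(1+o(1))\,\frac{\hat\alpha_n(K)\,2^{-Kn}}{1+n/(2^KA)}.\tag{36}$$

Put $n_K=2^KA$. By Stirling's formula $|r_n|$ is asymptotic to $B\sqrt{2\pi}\,(n/en_K)^n/[n(1+n/n_K)]$. This function of $n$ is log-convex, with its minimum at $n_K+O(1)$, and

$$|r_{\lfloor n_K\rfloor}(K)|=(1+o(1))\sqrt{\frac\pi2}\,\frac{B}{n_K}\,e^{-n_K}.\tag{37}$$

Here $A\sim\pi^2/(8c)$ and $B=e^{O(K)}$.

Consider next a fixed $n$, and take instead $T_0=e^{K/10}$. By (18), (22) and (23), the differences $\delta\alpha_c-a_{T_0}(\delta)$ and $\hat\alpha_i-[\varepsilon^i]a_{T_0}$, for $i<n$, are smaller than any power of $\delta$. Cauchy's estimate gives

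$$|a_{T_0}(\delta)-S_na_{T_0}|\le C(2T_0\delta/\theta)^n\le C\delta^{n/2}.$$

So $r_n=O_n(\delta^{n/2})$ for every fixed $n$. We apply this with $2n$ in place of $n$ and restore the terms of orders $n$ to $2n-1$, whose degrees are found in the appendix. The result is

$$r_n(K)=O_n(K^{2n-2}\,2^{-Kn})\qquad(n\ge1).\tag{38}$$

## 6 Conclusions

We collect the results, with $A$, $B$ and $r_n$ defined in (2), (28,34) and (35). The first was proved in Sect. 5.2.

**Theorem 1:** *For every integer $K\ge3$, as $n\to\infty$,*
$$\hat\alpha_n(K)=(1+o(1))\,(-1)^{n+1}B\,\Gamma(n-\tfrac12)\,A^{-n},\qquad B>0.$$
*The estimate is uniform in $3\le K\le3\ln n$. In particular the series (1) has radius of convergence zero for every $K\ge3$.*

The second, which contains Conjecture 2 of [11], combines (38) with the appendix.

**Theorem 2:** *For each fixed $n\ge1$, $\hat\alpha_n$ is a polynomial in $K$ of degree exactly $2n-2$, with leading coefficient*
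$$-\frac{n^{n-2}}{n!}\Big(\frac{(\ln2)^n}2+\frac{(\ln2)^{n-1}}{2^n}\Big),$$
*and $r_n(K)=O_n(K^{2n-2}2^{-Kn})$ as $K\to\infty$.*

The third follows from (36,37).

**Theorem 3:** *As $K\to\infty$, uniformly in $n\ge e^{K/3}$,*
$$r_n(K)=(1+o(1))\,\frac{\hat\alpha_n(K)\,2^{-Kn}}{1+n/(2^KA)}.$$
*Hence, for large $K$, consecutive partial sums in this range lie on opposite sides of $2^{-K}\alpha_c(K)$. The least error in this range is attained, up to a factor $1+o(1)$, at $n=\lfloor2^KA\rfloor$. It is given by (37), and equals*
$$\exp\Big\{-\Big(\frac{\pi^2}{8\ln2}+o(1)\Big)\frac{2^K}K\Big\}.$$

The corrections dropped in [11] are of order $\varepsilon^{1/(2\varepsilon)}=\exp(-2^{K-1}K\ln2)$. Theorem 3 shows that the accuracy of the late partial sums is limited by a much larger quantity. Theorems 2 and 3 concern large $K$, and give no error bound for a particular value such as $K=3$. We do not know whether some resummation of the series recovers the threshold exactly.

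## A The leading coefficients

Regard $K$ as an indeterminate, and put $\kappa=1/K$ and $\xi=K^2\varepsilon$. In this appendix $O(\kappa^p)$ denotes $\kappa^p$ times a formal series in $\xi$, without constant term, whose coefficients are polynomials in $\kappa$ (and in $s$, where it occurs). We show that the formal map $F$ preserves the conditions

$$a-\lambda=O(\kappa^2),\qquad m_1-1=O(\kappa^2),\qquad m_\ell-1=O(\kappa).\tag{A.1}$$

Assume (A.1). From $m_\ell^{K-1}=\exp((K-1)\ln m_\ell)$ we see that $\kappa w_\ell-\lambda$, $U=c-w_1$ and $V=\xi\kappa w_2$ are all $O(1)$. More precisely,

$$U=-\lambda K^2(m_1-1)+O(\kappa),\qquad V=\lambda\xi e^{K(m_2-1)}+O(\kappa).\tag{A.2}$$

Then $\Lambda(s)=-Us+\kappa Vs(s+1)+O(\kappa^3)$, and

$$H(s)=1+2\kappa Vs^2+\kappa^2(2V^2s^4-\xi e^Us)+O(\kappa^3).$$

The expression (10) equals $\kappa^2U^2/(2\lambda)+O(\kappa^3)$. Integrating as in Sect. 2.3, we obtain

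$$F_1=1-\tfrac12\kappa^2\xi e^U+O(\kappa^3),\qquad F_\ell=1+\binom\ell2\kappa V+O(\kappa^2),$$

$$F_0=\lambda+\kappa^2\Big(\frac{U^2}{2\lambda}-\frac{\xi e^U}2-\frac{V^2}4-\frac V2\Big)+\frac{\kappa V}2(m_2-1)+O(\kappa^3).$$

So (A.1) is preserved, and it holds for the formal solution.

For that solution, (A.2) gives $U=\frac12\lambda\xi e^U$ and $V=\lambda\xi e^V$ modulo $\kappa$. The formula for $F_0$ then gives

$$K^2(a-\lambda)=-\frac1\lambda\Big(U-\frac{U^2}2\Big)-\frac12\Big(V-\frac{V^2}2\Big)+O(\kappa).$$

By Lagrange inversion, the solution of $W=ze^W$ satisfies $W-W^2/2=\sum_{n\ge1}n^{n-2}z^n/n!$, the generating function of labelled trees. The coefficient of $\xi^n$ on the left above is $K^{2-2n}\hat\alpha_n(K)$. This yields the degree and the leading coefficient stated in Theorem 2. For $n=1,2,3$ they agree with Eqs. (A.21–A.23) of [11].

## References

[1] D. Achlioptas, Y. Peres, The threshold for random $k$-SAT is $2^k\log2-O(k)$, J. Amer. Math. Soc. 17 (2004).

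[2] D. Achlioptas, F. Vorobyev, The random $k$-SAT threshold is at most the survey propagation prediction, arXiv:2611.40512.

[3] D. Achlioptas, F. Vorobyev, The random $k$-SAT threshold, arXiv:2612.21251.

[4] E. A. Bender, An asymptotic expansion for the coefficients of some formal power series, J. London Math. Soc. (2) 9 (1975).

[5] M. Borinsky, Generating asymptotics for factorially divergent sequences, arXiv:1603.01236.

[6] A. Coja-Oghlan, K. Panagiotou, The asymptotic $k$-SAT threshold, Adv. Math. 288 (2016).

[7] J. Ding, A. Sly, N. Sun, Proof of the satisfiability conjecture for large $k$, Ann. of Math. 196 (2022); arXiv:1411.0650.

[8] R. B. Dingle, *Asymptotic Expansions: Their Derivation and Interpretation*, Academic Press, 1973.

[9] L. Kirousis, E. Kranakis, D. Krizanc, Y. Stamatiou, Approximating the unsatisfiability threshold of random formulas, Random Structures Algorithms 12 (1998).

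[10] M. Loday-Richaud, *Divergent Series, Summability and Resurgence II*, Lecture Notes in Math. 2154, Springer, 2016.

[11] S. Mertens, M. Mézard, R. Zecchina, Threshold values of random $K$-SAT from the cavity method, Random Structures Algorithms 28 (2006); arXiv:cs/0309020.

[12] M. Mézard, G. Parisi, R. Zecchina, Analytic and algorithmic solution of random satisfiability problems, Science 297 (2002).
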